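# On the Optimal Trade-off between Escaping Sharp Minima and Optimization in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient noise lets a learning algorithm leave sharp local minima, but it also keeps the algorithm away from the bottom of the valley that it finally reaches. This paper determines, up to constant factors, the excess risk that centralized and decentralized stochastic gradient algorithms must pay for the ability to escape. The risk is modeled as a smooth trend on $\mathbb R^M$ plus a perturbation of amplitude $h$, which may create exponentially many sharp minima. Let $T$ be the number of iterations and $D=M/\log T$. Three worst-case results are established for well-conditioned convex trends. First, the best excess risk of the centralized method is of order $hD$, even with an adaptive schedule of stable step sizes and noise levels. Second, consensus and diffusion with $K$ agents and optimally tuned constant parameters attain the order $h(D/K+\sqrt D)$ on expanders and $h(D/K+D^{2/3})$ on rings. Third, no algorithm with the same budget improves on $h\sqrt D$. Decentralized learning on a well-connected graph therefore strikes the optimal balance. It reaches in polynomial time a risk for which the centralized method needs $\exp(c\sqrt M)$ iterations. The upper bounds extend to arbitrary connected graphs, heterogeneous agents, and nonconvex trends.

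## I. Introduction and related works

In distributed learning, $K$ agents cooperate to minimize the average of their risks. The *centralized* method averages all gradients at a server. The *consensus* and *diffusion* strategies keep one model per agent and average only among neighbors [2], [3]. Most analyses treat the resulting disagreement as an error, although experiments show that it can improve the final model [4].

Cao, Wu, Yuan, and Sayed [1] explained this effect by a trade-off between flatness and optimization. They showed that, near a local minimizer and at equal step size and batch size, the decentralized strategies have the larger excess risk. This should help them escape and harm their final accuracy. From experiments, they concluded that decentralized methods balance the two effects better than the centralized one.

A local calculation cannot establish that conclusion, because the centralized method can also raise its excess risk by using more noise. The methods must be compared when each is tuned as well as possible, on a landscape from which they actually have to escape. We therefore ask: *what is the smallest excess risk that each architecture can guarantee when it has to get past sharp minima of depth $h$?*

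**Notation.** The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We write $\|x\|_H^2=x^{\sf T}Hx$ and use $\dagger$ for the pseudo-inverse. A $K\times K$ matrix $X$ acts on block vectors as $X\otimes I_M$. Relative entropy is $\mathrm{KL}$, and relative Fisher information is $\mathrm{FI}(\rho\|\pi)=\mathbb E_\rho\|\nabla\log(\rho/\pi)\|^2$. Hessian bounds are understood almost everywhere.

### A. Related works

Disagreement was interpreted as smoothing or sharpness-aware regularization in [5], [6], and was controlled for this purpose in [7]. Precise analyses of strongly convex problems appear in [8], [9]. The spectral sum in our bound is a relative of the effective number of neighbors in [9]. The idea that coupled replicas avoid narrow minima comes from the work on local entropy [10], [11]. These works do not determine the optimal risk in the presence of many local minima.

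Minimizing a function that is uniformly close to a regular one has been studied for a single machine. Simulated annealing attains an error of order $hM$ for convex functions [12]. Langevin dynamics was analyzed in [13], and smoothing by gradient noise in [14]. Risteski and Li [15] obtained the $\sqrt M$ dependence for Lipschitz convex functions with a purpose-built smoothing algorithm, together with a lower bound that matches up to logarithms. Jin et al. [16] treated second-order stationary points. Our lower bound for general algorithms uses the hidden-direction argument of [15]–[17]. What is new here is that the ordinary decentralized recursions attain the optimum with no logarithmic gap, that the centralized recursion does not, and that the graph determines the exponent.

Our upper bound uses the penalty interpretation of consensus [18], the Fisher information estimate of [19], [20], and an entropy inequality of Ascolani, Lavenant, and Zanella [21]. The principle that an unmixed chain can already have correct conditional laws appears in [22], [23].

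### B. Contribution

(1) We prove a global bound for consensus and diffusion on every connected graph (Theorem III.3). The bound does not depend on the number or the curvature of the sharp minima. The analysis is in discrete time and does not require Gaussian noise.

(2) We prove matching lower bounds. They give the following worst-case trade-off, where $D=M/\log T$ (Theorem IV.4).

| Architecture | Optimal excess risk |
|---|---|
| Centralized method | $hD$ |
| Consensus or diffusion on a ring | $h(D/K+D^{2/3})$ |
| Consensus or diffusion on an expander | $h(D/K+D^{1/2})$ |
| Best of all algorithms | $hD^{1/2}$ |

Thus the local ordering of [1] is reversed, by a power of the dimension, once each method must be able to escape.

(3) We show that the order $h\sqrt M$ is also attained with fixed combination weights and anisotropic, state-dependent noise (Theorem III.4).

## II. Problem Statement

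### A. Risks with sharp local minima

The agents seek to minimize $J=\frac1K\sum_kJ_k$ over $\mathbb R^M$.

**Assumption II.1 (Trend and perturbation).** Each risk has the form $J_k=F_k+R_k$ with $|R_k|\le h$. The gradient $\nabla F_k$ is $\ell$-Lipschitz and $\nabla R_k$ is $L$-Lipschitz. With $F=\frac1K\sum_kF_k$, it holds for all $w$ that

$$
w^{\sf T}\nabla F_k(w)\ge\tfrac12\|w\|^2-b,\qquad \frac1K\sum_k\|\nabla F_k(w)-\nabla F(w)\|^2\le\zeta^2. \tag{1}
$$

For example, $F$ may be a population risk and $h$ the uniform deviation of the empirical risks from it. We have in mind $L\gg\ell$. Note that (1) forces $\ell\ge1/2$. Also, a gradient step on $R_k$ with step size $1/L$ cannot gain more than $2h$, so

$$
\|\nabla R_k\|\le2\sqrt{Lh}. \tag{2}
$$

The minima created by the perturbation are shallow, since $J$ rises by at most $2h$ along any descent path of $F$. They are also sharp. Suppose that $\nabla J(w)=0$ and that $\|\nabla^2J\|\le\ell'$ within distance $\sqrt{h/\ell'}$ of $w$, where $\ell'\ge\ell$. Taylor's formula for $J-F$ then gives $\|\nabla F(w)\|^2\le4h\ell'$. Hence a local minimum on a steep part of the trend has large curvature nearby.

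For statements about the global minimum we use a second condition.

**Assumption II.2 (Convex trend).** We have $F_k(w)=F(w)+d_k^{\sf T}w$, and $H\preceq\nabla^2F\preceq\kappa H$ for some matrix $H\succeq I$. We write $d=\mathrm{col}\{d_k\}$.

### B. Stochastic gradient algorithms

Let $\boldsymbol W_n=\mathrm{col}\{\boldsymbol w_{k,n}\}$ with $\boldsymbol W_0=0$, and let $\mathcal J(W)=\sum_kJ_k(w_k)$. Let $\boldsymbol s_n=\mathrm{col}\{\boldsymbol s_{k,n}\}$ be the gradient noise, and $\mathcal F_n$ the history before it is drawn. For a symmetric doubly stochastic matrix $A$, the recursion is

$$
\boldsymbol W_{n+1}=A\boldsymbol W_n-\mu A_2\big(\nabla\mathcal J(\boldsymbol W_n)+\boldsymbol s_n\big). \tag{3}
$$

Consensus corresponds to $A_2=I$ and diffusion to $A_2=A$. The centralized method is diffusion with $A=\frac1K\mathbb 1\mathbb 1^{\sf T}$.

We fix a symmetric doubly stochastic matrix $A_0$ on a connected graph, and tune the weight given to the neighbors:

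$$
A=I-\mu\gamma\Delta,\qquad \Delta=I-A_0,\qquad \mu\gamma\le1. \tag{4}
$$

We call $\gamma>0$ the *coupling*. The eigenvalues of $\Delta$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_K\le2$. On the *ring*, $A_0$ gives weight $1/3$ to an agent and to each of its two neighbors. By an *expander* we mean a graph on which $\lambda_2$ is at least a fixed positive constant.

### C. Performance metrics

We use the network excess risk of [1], measured from the global minimum and averaged over time. For nonconvex trends we use the gradient of the trend instead:

$$
\overline{\mathrm{ER}}_T=\frac1{KT}\sum_{n<T}\sum_k\mathbb EJ(\boldsymbol w_{k,n})-\inf J,\qquad
\overline{\mathrm G}_T=\frac1{KT}\sum_{n<T}\sum_k\mathbb E\|\nabla F(\boldsymbol w_{k,n})\|^2.
$$

Both metrics evaluate the individual agents, so the cost of disagreement is included.

## III. Global performance of multi-agent learning

### A. Modeling conditions

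**Assumption III.1 (Gradient noise).** We have $\boldsymbol s_n=\sqrt{2\theta/\mu}\,\boldsymbol\xi_n+\boldsymbol u_n$, where $\boldsymbol\xi_n$ and $\boldsymbol u_n$ are martingale differences satisfying

$$
\mathbb E[\boldsymbol\xi_n\boldsymbol\xi_n^{\sf T}|\mathcal F_n]=I_{KM},\quad
\mathbb E[\|\boldsymbol\xi_n\|^4|\mathcal F_n]\le\beta,\quad
\mathbb E[\|\boldsymbol u_n\|^2|\mathcal F_n]\le\beta(1+\|\boldsymbol W_n\|^2).
$$

We call $\theta$ the *temperature*. The isotropic part may come from sampling or may be injected. The term $\boldsymbol u_n$ covers general mini-batch noise of the kind considered in [1].

Let $P\ge2$ be an upper bound on $M,K,\ell,L,b,\beta,\gamma,h^{\pm1},\theta^{\pm1}$, and all $\|\nabla F_k(0)\|$. For a sufficiently large absolute constant $C_0$, we require

$$
\mu\le\big(Pe^{h/\theta}\big)^{-C_0},\qquad T\ge\mu^{-2}. \tag{5}
$$

### B. Network performance analysis

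Introduce the potentials

$$
U(W)=\sum_kJ_k(w_k)+\frac\gamma2\|W\|_\Delta^2,\qquad
\bar U(W)=\sum_kF_k(w_k)+\frac\gamma2\|W\|_\Delta^2,
$$

and the laws $\pi\propto e^{-U/\theta}$ and $\bar\pi\propto e^{-\bar U/\theta}$. The potentials can differ by $Kh$. The usual perturbation bound on the mixing time is therefore exponential in $Kh/\theta$, which would erase the benefit of having many agents.

We do not wait for the network to mix. We only need each agent to be near equilibrium *given the others*. For a law $\rho$ on $\mathbb R^{KM}$, let $\rho_k$ be the conditional law of $w_k$ given the remaining blocks $w_{-k}$. Define

$$
\delta_k(w_{-k})=\theta\,\mathrm{KL}(\rho_k\|\bar\pi_k),\qquad \mathcal E(\rho)=\frac1K\sum_k\mathbb E_\rho\delta_k.
$$

**Lemma III.2 (Conditional equilibrium).** *Let Assumptions II.1 and III.1 and condition (5) hold. Suppose that $\bar U$ is $\frac12$-strongly convex in each block separately. For consensus and diffusion, there are laws $\rho_t$, indexed by an interval, with positive densities, finite second moments, and finite entropies, such that for uniformly distributed $t$,*

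$$
\mathbb E_t\,\mathcal E(\rho_t)\le3h,\qquad
\frac1T\sum_{n<T}\mathbb Ef(\boldsymbol W_n)\le\mathbb E_t\mathbb E_{\rho_t}f+h.
$$

*Here $f$ is either $\frac1K\sum_k(F(w_k)-\inf F)$ or $\frac1K\sum_k\|\nabla F(w_k)\|^2$.*

*Proof.* See Appendix A. ∎

This conditional information suffices to control the whole network.

**Theorem III.3 (Global performance of consensus and diffusion).** *Let Assumptions II.1 and III.1 and condition (5) hold.*

*(a) Under Assumption II.2,*

$$
\overline{\mathrm{ER}}_T\le\frac{2\theta}K\sum_{j=1}^K\mathrm{Tr}\big[\kappa H(\kappa H+2\gamma\lambda_jI)^{-1}\big]
+\frac{\kappa}{2K\gamma^2}\|\Delta^\dagger d\|^2_{I\otimes H}+9h(\kappa+\gamma). \tag{6}
$$

*(b) Without any convexity, if $K\ge2$ and $\gamma\lambda_2\ge4\ell$, then*

$$
\overline{\mathrm G}_T\le C\left[\frac{\theta\ell M}K\Big(1+\frac{\ell\,\mathrm{Tr}\,\Delta^\dagger}{\gamma}\Big)+\frac{\ell^2\zeta^2}{\gamma^2\lambda_2^2}+h\gamma\right]. \tag{7}
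$$

*Proof.* See Appendix B. ∎

The first term of (6) is the cost of the noise. Its $j=1$ summand is $2\theta M/K$, and the rest is at most $\theta\kappa\,\mathrm{Tr}(H)/(\gamma\lambda_2)$. Since $\Delta^\dagger/\gamma=\mu(I-A)^\dagger$, the second term has the form of the heterogeneity term found for consensus in [1]. The third term is the entire cost of the sharp minima.

The bound explains the advantage of a network. Each agent runs at temperature $\theta$, which is high enough to escape, while their centroid runs at temperature $\theta/K$. A single iterate must use one temperature for both tasks.

### C. Fixed weights and anisotropic noise

Theorem III.3 uses small step sizes, weak averaging, and mainly isotropic noise. The next result removes these restrictions for Gaussian noise, at the price of more agents.

**Theorem III.4 (Fixed combination matrix).** *Let Assumption II.1 hold with $L\ge\ell$. Let $\|A-\frac1K\mathbb 1\mathbb 1^{\sf T}\|\le1-\lambda$ and $\mu\le\lambda/(8L)$. Given $\mathcal F_n$, let the $\boldsymbol s_{k,n}$ be independent centered Gaussian vectors whose covariances satisfy $\Sigma_{k,n}\succeq\sigma^2I$ and $\mathrm{Tr}\,\Sigma_{k,n}\le\chi M\sigma^2$. Put $a_*=1$ for consensus and $a_*=\min_k\sum_ja_{jk}^2$ for diffusion. Then*

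$$
\overline{\mathrm G}_T\le C\left[\frac{F(0)-\inf F+h}{\mu T}+\frac{h^2}{a_*\mu^2\sigma^2}
+\chi M\mu^2\sigma^2\Big(\frac\ell{\mu K}+\frac{\ell^2}\lambda\Big)+\frac{\mu^2\ell^2\zeta^2}{\lambda^2}+\ell h\right].
$$

*Proof.* See Appendix C. ∎

Suppose that $\lambda$, $a_*$, and $\chi$ are constants. Choose $\mu=\lambda/(8L)$, $\mu^2\sigma^2=h/(\ell\sqrt M)$, and $K\ge L/\ell$. Apart from the transient and heterogeneity terms, the bound is then $O(h\ell\sqrt M)$.

## IV. Optimal trade-off between escaping and optimization

Let $\mathcal C_\kappa$ be the class of homogeneous problems $J_k=J=F+R$ such that

$$
I\preceq\nabla^2F\preceq\kappa I,\qquad |R|\le h,\qquad \nabla R\text{ is }M^3\text{-Lipschitz},\qquad\|\nabla F(0)\|^2\le M^3h.
$$

Throughout this section, $M\ge2$, $K\le M$, and

$$
M^{C_1}\le T\le e^{M/C_1},\qquad D=M/\log T,
$$

where $C_1$ is a sufficiently large absolute constant. In particular, $C_1\le D\le M$.

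We begin with a limit that applies to every method.

**Theorem IV.1 (Arbitrary algorithms).** *Let $5\le\kappa\le D$. Consider any randomized algorithm that evaluates $J$ and $\nabla J$ at no more than $T^2$ adaptively chosen points, its output included. There is $J\in\mathcal C_\kappa$ for which, with probability at least $1-2T^{-2}$, all these points have excess risk at least $ch\sqrt{\kappa D}$.*

*Proof.* See Appendix D. ∎

The centralized method stays far above this limit.

**Theorem IV.2 (Centralized method).** *There are two risks in $\mathcal C_5$, whose gradients have Lipschitz constant $L_J=21+D/8$, with the following property. Consider up to $T$ runs, each of $T$ iterations from the origin, of*

$$
\boldsymbol w_{n+1}=\boldsymbol w_n-\mu_n\nabla J(\boldsymbol w_n)+\Sigma_n^{1/2}\boldsymbol\xi_n,
$$

*where the $\boldsymbol\xi_n$ are independent standard Gaussian vectors. The parameters may depend on all previous observations, subject to*

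$$
0\le\mu_n\le2/L_J,\qquad \mathrm{Tr}\,\Sigma_n\ge\tfrac M2\|\Sigma_n\|.
$$

*(a) For either risk, with probability at least $1-2T^{-2}$, every iterate has excess risk at least $chD$.*

*(b) Any output computed from the iterates and from the values and gradients at them has expected excess risk at least $chD$ for one of the two risks.*

*Proof.* See Appendix E. ∎

The theorem covers annealing, cyclic schedules, restarts, and iterate averaging. It also covers agents that train separately and merge their models at the end. Thus full averaging and no averaging both fail.

The limit $2/L_J$ is the usual stability limit. If one appends a coordinate $u$ with risk $L_Ju^2/2$, then under isotropic noise every larger constant step size diverges in mean square. The bound (6), now with $H=\mathrm{diag}(I,L_J)$, keeps its order.

Next, we identify the limits imposed by the network.

**Theorem IV.3 (Size and topology).** *Consider consensus or diffusion with constant parameters and independent noise $\boldsymbol s_n\sim N(0,(2\theta/\mu)I)$. Let $\mu\le1/(3D)$ and $A\succeq-\frac13I$. There is a risk in $\mathcal C_5$ on which every such network has $\overline{\mathrm{ER}}_T\ge chD/K$. There is another on which every such ring has $\overline{\mathrm{ER}}_T\ge chD^{2/3}$.*

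*Proof.* See Appendix F. ∎

We can now state the main result. For each architecture, define

$$
\mathrm{ER}^\star=\inf_{\text{tunings}}\ \sup_{J\in\mathcal C_\kappa}\overline{\mathrm{ER}}_T .
$$

A tuning uses isotropic Gaussian noise and step sizes at most $1/(3D)$, which is far beyond the stability limit of the class. The centralized method may adapt its step size and noise level. A network, with $K\ge3$ and $A_0\succeq-\frac13I$, uses constant $\mu,\theta,\gamma$.

**Theorem IV.4 (Optimal trade-off).** *For $\kappa=5$, and for both consensus and diffusion,*

$$
\mathrm{ER}^\star_{\rm cen}\asymp hD,\qquad
\mathrm{ER}^\star_{\rm ring}\asymp h\Big(\frac DK+D^{2/3}\Big),\qquad
\mathrm{ER}^\star_{\rm expander}\asymp h\Big(\frac DK+\sqrt D\Big).
$$

*Moreover, for every $5\le\kappa\le D$, an expander with $K\ge\sqrt{D/\kappa}$ has $\mathrm{ER}^\star\asymp h\sqrt{\kappa D}$. This order is optimal among all algorithms that make at most $T^2$ queries.*

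*Proof.* The lower bounds follow from Theorems IV.1–IV.3, since a network makes $KT\le T^2$ queries and $1/(3D)\le2/L_J$.

For the upper bounds, the rescaling $J\mapsto J(\sqrt h\,\cdot)/h$ allows us to verify (5) with $h=1$ and $P=M^C$. Choose $\theta=8C_0h/\log T$ and $\mu=T^{-1/2}$. Then $(Pe^{h/\theta})^{C_0}=P^{C_0}T^{1/8}\le T^{1/2}$, so (5) holds for all $1\le\gamma\le M$. With $H=I$ and $d=0$, inequality (6) gives

$$
\overline{\mathrm{ER}}_T\le Ch\Big(\frac DK\sum_j\frac{\kappa}{\kappa+\gamma\lambda_j}+\kappa+\gamma\Big).
$$

The centralized method is the case $K=\gamma=1$. On an expander, $\frac1K\sum_j\kappa/(\kappa+\gamma\lambda_j)\le1/K+C\kappa/\gamma$, and we take $\gamma=\sqrt{\kappa D}$. On the ring, the eigenvalues are $\frac43\sin^2(\pi j/K)$. The same average is then at most $1/K+C\sqrt{\kappa/\gamma}$, and we take $\gamma=D^{2/3}$. ∎

We highlight three consequences.

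First, the theorem can be read as a statement about time. With enough agents, and within the stated range of $T$, reaching excess risk $\varepsilon$ requires

$$
\log T\asymp M\,\frac h\varepsilon,\qquad M\Big(\frac h\varepsilon\Big)^{3/2},\qquad M\Big(\frac h\varepsilon\Big)^2
$$

for the centralized method, the ring, and the expander, respectively. The level $\varepsilon=h\sqrt M$ takes polynomial time on an expander and $\exp(c\sqrt M)$ iterations for the centralized method.

Second, the separation does not depend on the large polynomial in (5). Take the risks of Theorem IV.2 with $D$ a large multiple of $\sqrt M$. They satisfy $L=O(\sqrt M)$ and $F(0)-\inf F=O(h\sqrt M)$. Strong convexity gives

$$
\overline{\mathrm{ER}}_T\le\tfrac12\overline{\mathrm G}_T+2h. \tag{8}
$$

By Theorem III.4, a network of $O(\sqrt M)$ agents running for $O(\sqrt M)$ iterations then outperforms $\exp(c\sqrt M)$ centralized iterations.

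Third, the network exponents persist for nonconvex trends. By (8), all our lower bounds hold for $\overline{\mathrm G}_T$. For bounded $\ell$ and $\zeta=0$, inequality (7) matches them on expanders with $\gamma\asymp\sqrt D$. It also matches them on rings with $K\asymp D^{1/3}$ and $\gamma\asymp D^{2/3}$.

## V. Conclusion

We determined the excess risk that distributed algorithms pay for escaping sharp minima. The results confirm, in the worst case over $\mathcal C_\kappa$, the favorable balance observed in [1]. On expanders this balance cannot be improved by any algorithm, and about $\sqrt D$ agents are necessary and sufficient to reach it with constant parameters.

The architecture-specific lower bounds do not cover momentum or occasional unstable steps, and the ring bound concerns constant parameters. It also remains open whether the optimal number of agents suffices when the dominant noise is anisotropic.

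## Appendix A. Proof for Lemma III.2: Conditional equilibrium

We use the following standard facts here and in Appendix B [24]. If $\nu\propto e^{-V}$ on $\mathbb R^M$ and $V$ is $\alpha$-strongly convex, then for every law $\rho$,

$$
\mathrm{KL}(\rho\|\nu)\le\frac{\mathrm{FI}(\rho\|\nu)}{2\alpha},\qquad
\mathsf W_2^2(\rho,\nu)\le\frac2\alpha\mathrm{KL}(\rho\|\nu),\qquad
\mathrm{Tr}\,\mathrm{Cov}(\nu)\le\frac M\alpha, \tag{9}
$$

where $\mathsf W_p$ is the Wasserstein distance. By the Holley–Stroock principle, adding to $V$ a function of oscillation $o$ multiplies the constant in the first inequality by at most $e^o$.

In this appendix, $x\lesssim y$ means $x\le P^Cy$, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

**Step 1: Moments.** The gradient of $U$ is $4P$-Lipschitz. By (1) and (2),

$$
\|\nabla U(W)\|\lesssim1+\|W\|,\qquad W^{\sf T}\nabla U(W)\ge\tfrac14\|W\|^2-P^C. \tag{10}
$$

Substituting (4) into (3) gives

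$$
\boldsymbol W_{n+1}=\boldsymbol W_n-\mu\nabla U(\boldsymbol W_n)-\sqrt{2\theta\mu}\,\boldsymbol\xi_n+\mu^2\boldsymbol p_n+\mu\boldsymbol q_n. \tag{11}
$$

For consensus, $\boldsymbol p_n=0$ and $\boldsymbol q_n=-\boldsymbol u_n$. For diffusion, $\boldsymbol p_n=\gamma\Delta\nabla\mathcal J(\boldsymbol W_n)$ and $\boldsymbol q_n=-\boldsymbol u_n+\mu\gamma\Delta\boldsymbol s_n$. In both cases $\boldsymbol q_n$ is a martingale difference, and

$$
\|\boldsymbol p_n\|^2+\mathbb E[\|\boldsymbol q_n\|^2|\mathcal F_n]\lesssim1+\|\boldsymbol W_n\|^2.
$$

Squaring (11) and using (10), we obtain

$$
\|\boldsymbol W_{n+1}\|_2^2\le(1-\mu/2+P^C\mu^2)\|\boldsymbol W_n\|_2^2+P^C\mu.
$$

Hence $\sup_n\|\boldsymbol W_n\|_2\lesssim1$.

**Step 2: Gaussian approximation over blocks.** Put $m=\lceil\mu^{-18/19}\rceil$, $\tau=m\mu$, and $X_j=\boldsymbol W_{jm}$. Then $m^{-1/18}\le\mu^{1/19}\le\tau\le2\mu^{1/19}$.

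Summing (11), and using the orthogonality of martingale differences, gives $\|\boldsymbol W_{jm+i}-X_j\|_2\lesssim\sqrt\tau$ for $0\le i\le m$. Since $\nabla U$ is Lipschitz, it follows that

$$
X_{j+1}=X_j-\tau\nabla U(X_j)+\sqrt{2\theta\tau}\,S_j+e_j',\qquad
S_j=-\frac1{\sqrt m}\sum_{i<m}\boldsymbol\xi_{jm+i},
$$

where $\|e_j'\|_2\lesssim\tau^{3/2}+\tau\mu+\sqrt{\tau\mu}\lesssim\tau^{3/2}$.

Convolve a 1-Lipschitz test function with $N(0,\epsilon^2I)$. This changes it by at most $\epsilon\sqrt{KM}$ and bounds its third directional derivatives by $C\epsilon^{-2}$. Now replace the summands of $S_j$ by independent Gaussian vectors, from the last to the first. By Assumption III.1, the first- and second-order Taylor terms agree in conditional expectation. Therefore

$$
\mathsf W_1\big(\mathrm{Law}(S_j|\mathcal F_{jm}),N(0,I)\big)\lesssim\epsilon+\epsilon^{-2}m^{-1/2}\lesssim m^{-1/6}
$$

for $\epsilon=m^{-1/6}$.

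Select optimal couplings measurably [25, Cor. 5.22], and realize them with one independent auxiliary variable per block. This yields a standard Gaussian vector $Z_j$ with $\mathbb E\|S_j-Z_j\|\lesssim m^{-1/6}$. It is determined at the end of block $j$ and is independent of everything before that block.

Burkholder's inequality gives $\mathbb E\|S_j\|^4\lesssim1$. Hölder's inequality $\mathbb E\|X\|^2\le(\mathbb E\|X\|)^{2/3}(\mathbb E\|X\|^4)^{1/3}$ then gives $\|S_j-Z_j\|_2\lesssim m^{-1/18}\le\tau$. Thus

$$
X_{j+1}=X_j-\tau\nabla U(X_j)+\sqrt{2\theta\tau}\,Z_j+e_j,\qquad\|e_j\|_2\lesssim\tau^{3/2}. \tag{12}
$$

**Step 3: Fisher information.** The error $e_j$ depends on $Z_j$, so we move it into the drift of the next block. With $e_{-1}=0$, define for $0\le u\le\tau$

$$
Y(j\tau+u)=X_j-e_{j-1}+uB_j+\sqrt{2\theta u}\,Z_j,\qquad B_j=\frac{e_{j-1}}\tau-\nabla U(X_j).
$$

By (12), these definitions agree at the endpoints. For $t$ in block $j$,

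$$
\|Y(t)-\boldsymbol W_{\lfloor t/\mu\rfloor}\|_2\lesssim\sqrt\tau,\qquad\|B_j+\nabla U(Y(t))\|_2\lesssim\sqrt\tau. \tag{13}
$$

For $t\in[\tau,\mu T]$, let $\rho_t$ be the law of $Y(t)$. It is a Gaussian convolution with finite second moment, so it has the regularity claimed in the lemma. Since $Z_j$ is independent of $(X_j,e_{j-1})$, we have within each block

$$
\partial_t\rho_t=\mathrm{div}\big(\theta\nabla\rho_t-\rho_t\,\mathbb E[B_j\,|\,Y(t)=\cdot\,]\big).
$$

Integration by parts, as in [19], [20], followed by Young's inequality and (13), yields

$$
\begin{aligned}
\frac d{dt}\mathrm{KL}(\rho_t\|\pi)&=-\theta\,\mathrm{FI}(\rho_t\|\pi)+\mathbb E\Big[\nabla\log\frac{\rho_t}\pi(Y(t))^{\sf T}\big(B_j+\nabla U(Y(t))\big)\Big]\\
&\le-\frac\theta2\mathrm{FI}(\rho_t\|\pi)+P^C\tau.
\end{aligned}
$$

Integrating (10) along rays gives $U(W)-U(0)\ge\|W\|^2/16-P^C$. Since $\rho_\tau=N(-\tau\nabla U(0),2\theta\tau I)$, it follows that $\mathrm{KL}(\rho_\tau\|\pi)\lesssim\log(1/\mu)$. Using $\mu T\ge1/\mu$, we conclude that

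$$
\mathbb E_t\,\mathrm{FI}(\rho_t\|\pi)\lesssim\mu\log(1/\mu)+\tau\lesssim\tau. \tag{14}
$$

**Step 4: Conditional laws.** We have $\pi_k\propto e^{-R_k/\theta}\bar\pi_k$, so $\log(\pi_k/\bar\pi_k)\le2h/\theta$. By (9) with $\alpha=1/(2\theta)$ and the Holley–Stroock principle,

$$
\delta_k\le2h+\theta\,\mathrm{KL}(\rho_k\|\pi_k)\le2h+\theta^2e^{2h/\theta}\,\mathrm{FI}(\rho_k\|\pi_k).
$$

Moreover, $\nabla_k\log(\rho/\pi)=\nabla_k\log(\rho_k/\pi_k)$, so $\sum_k\mathbb E_\rho\mathrm{FI}(\rho_k\|\pi_k)=\mathrm{FI}(\rho\|\pi)$. From (14) and (5),

$$
\mathbb E_t\,\mathcal E(\rho_t)\le2h+P^Ce^{2h/\theta}\tau\le3h.
$$

Finally, both choices of $f$ are nonnegative and satisfy $f(0)\lesssim1$ and

$$
|f(W)-f(W')|\lesssim(1+\|W\|+\|W'\|)\|W-W'\|.
$$

By (13) and Step 1, the two time averages in the lemma differ by at most $P^C\sqrt\tau\le h$, including the contribution of the first block. ∎

## Appendix B. Proof for Theorem III.3

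We bound $\mathbb E_\rho f$ by an affine function of $\mathcal E(\rho)$, for any law $\rho$ with the regularity stated in Lemma III.2.

### A. Convex trend

**Step 1: From conditional to joint entropy.** We claim that

$$
\theta\,\mathrm{KL}(\rho\|\bar\pi)\le(\kappa+\gamma)K\,\mathcal E(\rho). \tag{15}
$$

This is the inequality of [21], whose argument we include for completeness.

Put $t=1/(\kappa+\gamma)$ and $G=I_K\otimes(\kappa H+\gamma I)$. In the norm $\|\cdot\|_G$, the function $\bar U$ is 1-smooth in each block and jointly $t$-strongly convex. Let $\Gamma$ be the increasing triangular (Knothe–Rosenblatt) map from $\rho$ to $\bar\pi$. Let $\rho^{(k)}$ be the law obtained from $\rho$ by replacing only $w_k$ with $(1-t)w_k+t\Gamma_k(W)$.

Summed over $k$, the resulting changes in $\bar U$ are at most

$$
t\nabla\bar U(W)^{\sf T}(\Gamma(W)-W)+\frac{t^2}2\|\Gamma(W)-W\|_G^2\le t\big[\bar U(\Gamma(W))-\bar U(W)\big].
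$$

All these maps are triangular, so their Jacobians are products of diagonal derivatives. Since $\log(1-t+ty)\ge t\log y$, the changes in $\int\rho\log\rho$ sum to at most $t(\int\bar\pi\log\bar\pi-\int\rho\log\rho)$. Therefore

$$
\sum_k\big[\mathrm{KL}(\rho^{(k)}\|\bar\pi)-\mathrm{KL}(\rho\|\bar\pi)\big]\le-t\,\mathrm{KL}(\rho\|\bar\pi).
$$

The laws $\rho^{(k)}$ and $\rho$ have the same marginal on $w_{-k}$. By the chain rule, the $k$-th bracket is at least $-\mathbb E_\rho\delta_k/\theta$. This proves (15).

**Step 2: From entropy to risk.** Let $w^\star$ minimize $F$, and put

$$
\Phi(W)=\sum_k\big(F(w_k)-F(w^\star)\big),\qquad W^\circ=\mathbb 1\otimes w^\star-\gamma^{-1}\Delta^\dagger d.
$$

Since $\sum_kd_k=0$, we have $\bar U=\Phi+\frac\gamma2\|W-W^\circ\|_\Delta^2$ up to a constant. Define $\pi'\propto e^{\Phi/(2\theta)}\bar\pi$. Jensen's inequality gives

$$
\log\mathbb E_{\bar\pi}e^{\Phi/(2\theta)}=-\log\mathbb E_{\pi'}e^{-\Phi/(2\theta)}\le\frac{\mathbb E_{\pi'}\Phi}{2\theta}.
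$$

The variational formula for relative entropy then yields

$$
\mathbb E_\rho\Phi\le2\theta\,\mathrm{KL}(\rho\|\bar\pi)+\mathbb E_{\pi'}\Phi. \tag{16}
$$

Integration by parts under $\pi'$ shows that

$$
\tfrac12\mathbb E_{\pi'}(W-W^\circ)^{\sf T}\nabla\Phi+\gamma\,\mathbb E_{\pi'}\|W-W^\circ\|_\Delta^2=\theta KM.
$$

By convexity, the first term is at least $\frac12(\mathbb E_{\pi'}\Phi-\Phi(W^\circ))$. The second is at least $\gamma\,\mathrm{Tr}(\Delta\,\mathrm{Cov}(\pi'))$. The Cramér–Rao inequality gives

$$
\mathrm{Cov}(\pi')\succeq\big(-\mathbb E_{\pi'}\nabla^2\log\pi'\big)^{-1}\succeq\theta\big(\gamma\Delta\otimes I+\tfrac\kappa2I\otimes H\big)^{-1}.
$$

Diagonalizing $\Delta$, we obtain

$$
\mathbb E_{\pi'}\Phi\le\Phi(W^\circ)+2\theta\sum_j\mathrm{Tr}\big[\kappa H(\kappa H+2\gamma\lambda_jI)^{-1}\big]. \tag{17}
$$

Also, $\Phi(W^\circ)\le\frac\kappa{2\gamma^2}\|\Delta^\dagger d\|_{I\otimes H}^2$.

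Combine (15)–(17), divide by $K$, and apply Lemma III.2. Passing from $F$ to $J$ costs $2h$. The terms involving $h$ total $6h(\kappa+\gamma)+3h\le9h(\kappa+\gamma)$, which proves (6).

### B. Nonconvex trend

We have $\lambda_2/2\le\lambda_2(1-1/K)\le\Delta_{kk}\le1$. Put $\alpha_k=\gamma\Delta_{kk}/2$, so that $\ell\le\alpha_k\le\gamma/2$. In block $k$, the potential $\bar U$ is $\alpha_k$-strongly convex, and Lemma III.2 applies.

The partial gradient $g_k=\nabla F_k(w_k)+\gamma(\Delta W)_k$ is $3\alpha_k$-Lipschitz in $w_k$ and has mean zero under $\bar\pi_k$. By (9), $\mathsf W_2^2(\rho_k,\bar\pi_k)\le2\delta_k/\alpha_k$. Consequently,

$$
\|\mathbb E_{\rho_k}g_k\|\le3\sqrt{\gamma\delta_k},\qquad\mathrm{Tr}\,\mathrm{Cov}(\rho_k)\le(2\theta M+4\delta_k)/\alpha_k.
$$

Let $\psi_k(W)\in\mathbb R^M$ be $c_k$-Lipschitz in $w_k$. Split $\mathbb E_{\rho_k}\psi_k^{\sf T}g_k$ into a product of means and a covariance. Writing $\mathcal E=\mathcal E(\rho)$, the Cauchy–Schwarz inequality gives

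$$
\frac1K\sum_k\mathbb E_\rho\psi_k^{\sf T}g_k\le3\sqrt{\gamma\mathcal E}\Big(\frac1K\sum_k\mathbb E_\rho\|\psi_k\|^2\Big)^{1/2}+\frac1K\sum_kc_k(6\theta M+12\,\mathbb E_\rho\delta_k). \tag{18}
$$

Let $\bar w$ be the centroid. Put $r^2=\frac1K\sum_k\mathbb E_\rho\|w_k-\bar w\|^2$ and $g^2=\mathbb E_\rho\|\nabla F(\bar w)\|^2$.

First take $\psi=\Delta^\dagger W$. Then $\sum_k\psi_k=0$ and $c_k=\Delta^\dagger_{kk}\le1/\lambda_2$. Subtracting $\nabla F(\bar w)$ from each $\nabla F_k(w_k)$ in (18), we find

$$
\gamma r^2-\frac r{\lambda_2}(\ell r+\zeta)\le\frac{3r\sqrt{\gamma\mathcal E}}{\lambda_2}+\frac{6\theta M\,\mathrm{Tr}\,\Delta^\dagger}K+\frac{12\mathcal E}{\lambda_2}.
$$

Since $\ell\le\gamma\lambda_2/4\le\gamma/2$, this implies

$$
\ell^2r^2\le C\Big[\frac{\ell^2\zeta^2}{\gamma^2\lambda_2^2}+\gamma\mathcal E+\frac{\ell^2\theta M\,\mathrm{Tr}\,\Delta^\dagger}{\gamma K}\Big].
$$

Next take $\psi_k=\nabla F(\bar w)$, with $c_k=\ell/K$. The coupling terms cancel, and (18) gives

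$$
g^2-\ell rg\le3g\sqrt{\gamma\mathcal E}+\frac\ell K(6\theta M+12\mathcal E).
$$

Thus $g^2\le C(\ell^2r^2+\gamma\mathcal E+\theta\ell M/K)$. Since $\mathbb E_\rho f\le2g^2+2\ell^2r^2$ and $\gamma\ge1$, Lemma III.2 proves (7). ∎

## Appendix C. Proof for Theorem III.4

Define $r_n$ and $g_n$ as $r$ and $g$ above, for the law of $\boldsymbol W_n$. Put $v=\chi M\mu^2\sigma^2$. Projecting (3) onto the complement of the consensus subspace and using (2), we get

$$
\begin{aligned}
r_{n+1}^2&\le\big((1-\lambda+\mu\ell)r_n+\mu(\zeta+2\sqrt{Lh})\big)^2+v\\
&\le(1-\lambda/2)r_n^2+\frac{2\mu^2}\lambda(\zeta+2\sqrt{Lh})^2+v.
\end{aligned}
$$

Since $r_0=0$ and $\mu\le\lambda/(8L)$,

$$
\ell^2r_n^2\le C\big(\mu^2\ell^2\zeta^2/\lambda^2+\ell h+\ell^2v/\lambda\big). \tag{19}
$$

The noise of one iteration smooths the perturbation at the next, an idea used in [14]. For $n\ge1$, the vector $\boldsymbol w_{k,n}$ is Gaussian given $\mathcal F_{n-1}$, with covariance at least $a_*\mu^2\sigma^2I$. Gaussian integration by parts gives

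$$
\|\mathbb E[\nabla R_k(\boldsymbol w_{k,n})|\mathcal F_{n-1}]\|\le\varepsilon:=\frac h{\sqrt{a_*}\,\mu\sigma}.
$$

The centroid $\bar{\boldsymbol w}_n$ has conditional variance at most $v/K$. Splitting again into means and a covariance,

$$
|\mathbb E\nabla F(\bar{\boldsymbol w}_n)^{\sf T}\nabla R_k(\boldsymbol w_{k,n})|\le\varepsilon g_n+2\ell\sqrt{Lhv/K}\le\varepsilon g_n+\frac{\ell v}{\mu K}+\ell h.
$$

The centroid moves by $-\frac\mu K\sum_k(\nabla J_k(\boldsymbol w_{k,n})+\boldsymbol s_{k,n})$. Smoothness of $F$ and $\mu\ell\le\mu L\le1/8$ therefore give

$$
\begin{aligned}
\mathbb EF(\bar{\boldsymbol w}_{n+1})-\mathbb EF(\bar{\boldsymbol w}_n)
&\le-\mu g_n^2+\mu g_n(\ell r_n+\varepsilon)+\frac{3\ell v}{2K}+\mu\ell h+\frac{\ell\mu^2}2\big(g_n+\ell r_n+2\sqrt{Lh}\big)^2\\
&\le-\frac\mu2g_n^2+C\mu\Big(\ell^2r_n^2+\varepsilon^2+\ell h+\frac{\ell v}{\mu K}\Big).
\end{aligned}
$$

For $n=0$ the same holds with $2\sqrt{Lh}$ in place of $\varepsilon$, at an additional cost of at most $Ch$. Sum over $n$, and use (19) together with $\overline{\mathrm G}_T\le\frac2T\sum_{n<T}(g_n^2+\ell^2r_n^2)$. ∎

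## Appendix D. Proof for Theorem IV.1

**Step 1: A trend with a hidden direction.** For $q\ge2$, $a>0$, and a unit vector $v$, define

$$
F_v(w)=\frac12\|w\|^2+\min_{0\le t\le1}\left\{\frac{q\|w-tav\|^2}{2-t}-ta^2\right\}.
$$

The expression in braces is jointly convex in $(w,t)$, so its minimum is convex in $w$. After subtracting $q\|w\|^2$, the minimum is taken over concave functions and is concave. Hence $F_v$ has a Lipschitz gradient, and $I\preceq\nabla^2F_v\preceq(1+2q)I$.

Write $r=\|w\|$ and $x=v^{\sf T}w$. The expression in braces equals

$$
\varphi(t,r,x)=\frac q2r^2+\frac t{2-t}\Big[\frac q2r^2-2qax+(q+1)ta^2-2a^2\Big]. \tag{20}
$$

Define the radial function $F_0(w)=\frac12r^2+\min_t\varphi(t,r,0)$. It is the restriction to $v^\perp$ of the same construction in $\mathbb R^{M+1}$, so it obeys the same Hessian bounds. Since $\varphi(t,r,0)\ge qt^2a^2/2-ta^2$, and $\varphi$ is nonincreasing in $x$,

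$$
F_0\ge-\frac{a^2}4,\qquad F_v(av)\le-\frac{a^2}2,\qquad F_v(w)\ge F_0(w)\ \text{ if }x\le0. \tag{21}
$$

A minimizer $t>0$ requires the bracket in (20) to be nonpositive. This is impossible for $r\ge5a$, so

$$
F_v(w)=F_0(w)=\tfrac{q+1}2r^2\qquad(r\ge5a). \tag{22}
$$

Now let $q\omega^2\le1$ and $|x|\le\omega r$, and put $u=\sqrt q\,r/a$. Suppose that $t>0$ minimizes either $\varphi(\cdot,r,x)$ or $\varphi(\cdot,r,0)$. Then (20) gives $(q+1)t\le2+2u-u^2/2$, so $qt\le4$ and $u\le5$. At such a $t$ the two functions differ by at most $2qta|x|$, and at $t=0$ they agree. Therefore

$$
|F_v(w)-F_0(w)|\le40a^2\omega/\sqrt q\qquad\text{whenever }|v^{\sf T}w|\le\omega\|w\|. \tag{23}
$$

**Step 2: Hiding the direction.** Choose

$$
\omega^2=\frac8D,\qquad q=\min\Big\{\frac{\kappa-1}2,\frac D8\Big\},\qquad a^2=\frac{h\sqrt q}{100\,\omega}\asymp h\sqrt{\kappa D}.
$$

Let $\Psi$ be the odd function whose derivative is $0$ on $[0,h/2]$, is $1$ on $[h,\infty)$, and is linear in between. Set

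$$
J_v=F_0+\Psi(F_v-F_0).
$$

Then $|J_v-F_v|\le h$. The gradient of $F_v-F_0$ is $2q$-Lipschitz, and by (22) its norm is at most $10qa$. Thus $\nabla(J_v-F_v)$ has Lipschitz constant at most $2q+200q^2a^2/h\le M^3$. Also, $\|\nabla F_v(0)\|^2\le100q^2a^2\le M^3h$. Hence $J_v\in\mathcal C_\kappa$.

By (23), $J_v=F_0$ in a neighborhood of every point of the band $|v^{\sf T}w|\le\omega\|w\|$. Run the algorithm on $F_0$, and draw $v$ independently and uniformly from the sphere. By the spherical cap bound, each query lies outside the band with probability at most $2e^{-M\omega^2/2}=2T^{-4}$.

There is therefore a fixed $v$ for which all queries lie in the band with probability at least $1-2T^{-2}$. On this event, the run on $J_v$ is identical. By (21), every query then has excess risk at least $a^2/4-h\ge ch\sqrt{\kappa D}$. ∎

## Appendix E. Proof for Theorem IV.2

**Step 1: Construction.** Put $z_0=hD/96$. Use the trends of Appendix D with $q=2$, $a^2=z_0/40$, and $v=\pm e_1$. Write $z(w)=\frac32\|w\|^2$. By (22) and convexity, $F_v=z$ outside the ball of radius $5a$, and $F_v\le37.5a^2\le z_0-h/2$ inside it.

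Let $\Psi'$ now equal $0$ on $[z_0,z_0+h]$, equal $1$ outside $[z_0-h/2,z_0+3h/2]$, and be linear in between. Normalize by $\Psi(0)=3h/4$, and set $J_v=\Psi\circ F_v$. Then $|J_v-F_v|\le h$.

Outside the ball, the Hessian eigenvalues of $J_v$ are $3\Psi'(z)$ and $3\Psi'(z)+6z\Psi''(z)$. Hence $L_J=12z_0/h+21=D/8+21$. We translate the problem so that the initial point satisfies $z=z_0+h$, and continue in the untranslated coordinates. Both risks belong to $\mathcal C_5$.

**Step 2: A gradient step cannot cross the plateau.** Suppose that $z=z(w)>z_0$, and let $z'$ be its value after a gradient step. Then

$$
z'=(1-3\mu_n\Psi'(z))^2z\ge z-6\mu_n\Psi'(z)z,\qquad6\mu_n(z_0+3h/2)\le h.
$$

There are three cases:

- If $z\le z_0+h$, then $z'=z$.
- If $z=z_0+h+uh/2$ with $0\le u\le1$, then $\Psi'(z)=u$ and $z'\ge z-uh\ge z_0+h/2$.
- If $z\ge z_0+3h/2$, then $z'\ge(1-6\mu_n)(z_0+3h/2)\ge z_0+h/2$.

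**Step 3: Noise rarely crosses the plateau.** Put $p=M/4-1\ge M/8$, and define

$$
V(w)=\min\{1,(z_0/z(w))^p\},\qquad\eta=\Big(1+\frac h{2z_0}\Big)^{-p}\le e^{-Mh/(24z_0)}=T^{-4}.
$$

Initially $V\le\eta$. By Step 2, a gradient step from $\{z>z_0\}$ increases $V$ by at most $\eta$. In that region,

$$
\mathrm{Tr}(\Sigma_n\nabla^2V)=\frac{2pV}{\|w\|^2}\Big((2p+2)\frac{w^{\sf T}\Sigma_nw}{\|w\|^2}-\mathrm{Tr}\,\Sigma_n\Big)\le0.
$$

Realize the noise increment as a Brownian motion with covariance $\Sigma_n$, run for unit time. By Itô's formula, $V$ is a supermartingale until the path reaches $\{z\le z_0\}$, where $V$ takes its maximum value. Hence the noise does not increase the conditional expectation of $V$.

Stopping at the first iterate in $\{z\le z_0\}$ shows that one run enters this set with probability at most $(T+1)\eta$. For $T$ runs, the probability is at most $2T^{-2}$. Outside the set, the excess risk is at least $z_0-2h$. This proves (a).

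For (b), use the same randomness for both risks. As long as no run enters the set, all observations coincide, and so does the output $\hat w$. For one of the two signs, the event $v^{\sf T}\hat w\le0$ therefore has probability at least $1/4$. The function $\Psi$ is nondecreasing and has slope one on the negative axis. By (21), the excess risk on this event is at least $a^2/4=z_0/160$. ∎

## Appendix F. Proof for Theorem IV.3

Let $\Lambda\in\{D^{2/3},D\}$, $a^2=\Lambda h$, and $\delta=h/(4a)$. Fix a smooth cutoff $\psi$ with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. With $x$ denoting the first coordinate of $w$, set

$$
J(w)=\tfrac12\|w-ae_1\|^2+R(x),\qquad R(x)=\psi(x/\delta)\big(ax+\tfrac{\Lambda-1}2x^2\big).
$$

Then $|R|\le h$, $|R'|\le Ca$, and $|R''|\le C\Lambda$, so $J\in\mathcal C_5$. Also, $\inf J\le J(ae_1)=0$. For $|x|\le\delta$, the first coordinate contributes $a^2/2+\Lambda x^2/2$ to the risk. The origin is thus a sharp local minimum.

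**Short horizons.** The centroid $\bar{\boldsymbol x}_n$ of the first coordinates satisfies $|\mathbb E\bar{\boldsymbol x}_{n+1}|\le|\mathbb E\bar{\boldsymbol x}_n|+C\mu a$. If $\mu T$ is below a small absolute constant, then $|\mathbb E\bar{\boldsymbol x}_n|\le a/2$ throughout. Jensen's inequality then gives $\overline{\mathrm{ER}}_T\ge a^2/8-h\ge c\Lambda h$. We may therefore assume that $\mu T\ge c$.

**Linear modes.** Consider a coordinate whose risk is quadratic with curvature $z\in\{1,\Lambda\}$. Put $\alpha_j=1-\mu\gamma\lambda_j$. The component of this coordinate along the $j$-th eigenvector of $A$ is a Gaussian autoregression started at zero. It has coefficient $b_j$ and innovation variance $2\theta\mu c_j$, where

$$
(b_j,c_j)=(\alpha_j-\mu z,\,1)\ \text{ for consensus},\qquad
(b_j,c_j)=(\alpha_j(1-\mu z),\,\alpha_j^2)\ \text{ for diffusion}.
$$

Since $\alpha_j\ge-1/3$ and $\mu z\le1/3$, we have $|b_j|\le1-\mu$ and $1-b_j^2\asymp\mu(z+\gamma\lambda_j)$. The variance of the mode is therefore at most $C\theta c_j/(z+\gamma\lambda_j)$ at all times. It is at least a constant multiple of this value for $n\ge T/2$.

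Define

$$
\phi(z)=\frac1K\sum_j\frac{c_jz}{z+\gamma\lambda_j}.
$$

The risk is separable, so the last $M-1$ coordinates alone give

$$
\overline{\mathrm{ER}}_T\ge cM\theta\,\phi(1). \tag{24}
$$

Until an agent leaves $[-\delta,\delta]$, the first coordinate agrees with the linear process of curvature $\Lambda$. In that process, each agent has variance at most $C\theta\bar\phi/\Lambda$. On any graph we may take $\bar\phi=1$. On the ring, rotational symmetry allows $\bar\phi=\phi(\Lambda)$.

Suppose that $\theta\bar\phi\le c'h/\log T$ for a small absolute constant $c'$. Since $\delta^2=h/(16\Lambda)$, a Gaussian union bound over $KT\le T^2$ iterates shows that no agent leaves, with probability at least $1/2$. Then $\overline{\mathrm{ER}}_T\ge\Lambda h/4$. Otherwise, (24) gives $\overline{\mathrm{ER}}_T\ge chD\phi(1)/\bar\phi$. In all cases,

$$
\overline{\mathrm{ER}}_T\ge ch\min\{\Lambda,\ D\phi(1)/\bar\phi\}. \tag{25}
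$$

On any graph, the mode $\lambda_1=0$ gives $\phi(1)\ge1/K$. Taking $\Lambda=D$ in (25) proves the first claim.

On the ring, index the eigenvalues as $\frac43\sin^2(\pi j/K)$ with $-K/2<j\le K/2$. We have $c_j\le1$ for all $j$, and $c_j\ge4/9$ for $|j|\le K/6$. Comparison with an integral gives

$$
\phi(z)\asymp\min\{1,\ 1/K+\sqrt{z/\gamma}\}.
$$

Hence $\phi(1)/\phi(\Lambda)\ge c/\sqrt\Lambda$. Taking $\Lambda=D^{2/3}$ in (25) proves the second claim. ∎
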